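# Anchored Slow Queries: The Minimax Rate of Heterogeneous Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ machines that minimize the average of their smooth convex objectives using $R$ communication rounds and $K$ stochastic gradients per machine per round. We determine the minimax excess loss, up to an absolute constant, under both first-order and second-order dissimilarity. The upper bound strengthens the SLowcal-SGD guarantee of Dahan and Levy. It uses a local method that improves on accelerated Minibatch-SGD in every regime where local steps can do so. The lower bound holds for all randomized algorithms. In the homogeneous case it removes a $\log^2M$ gap, proving a conjecture of Woodworth, Bullins, Shamir and Srebro.

## 1 Introduction

In federated learning, machines with different data train one model while communicating rarely. Between communications, a machine can average its gradients at one point, as in Minibatch-SGD, or use them for sequential updates, as in Local-SGD.

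Dahan and Levy (2024) showed that local updates benefit from slowly moving query points. Let $L$ be the smoothness, $B$ the initial distance to a minimizer, $\sigma^2$ the gradient variance, and $G_*$ the dissimilarity at the minimizer. Their main theorem bounds the excess loss of SLowcal-SGD by

$$
O\left(LB^2\Big(\frac1{KR}+\frac1{R^2}+\frac1{K^{1/3}R^{4/3}}\Big)+\frac{\sigma B}{\sqrt{MKR}}+\frac{L^{1/2}(\sigma^{1/2}+G_*^{1/2})B^{3/2}}{K^{1/4}R}\right).\tag{1}
$$

They asked whether one can surpass *accelerated* Minibatch-SGD, whose rate is $LB^2/R^2+\sigma B/\sqrt{MKR}$.

We answer this by finding the optimal rate. Let $G\in[0,\infty]$ and $\tau\in[0,L]$ bound the first-order and second-order dissimilarity (Section 2). The values $G=\infty$ and $\tau=L$ impose no restriction. For all $M,R\ge2$ and $K\ge1$, the dimension-free minimax excess loss is, up to an absolute constant,

$$
\boxed{\ \mathcal E:=\frac{LB^2}{K^2R^2}+\min\Big\{LB^2,\frac{\sigma B}{\sqrt{MKR}}\Big\}+\min\left\{\frac{LB^2}{R^2},\ \frac{\sigma B}{\sqrt{KR}}+\min\Big\{\frac{GB}{R},\frac{\tau B^2}{R^2}\Big\}\right\}.\ }\tag{2}
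$$

This has three consequences, which Appendix A spells out.

* **A stronger guarantee.** The rate $\mathcal E$ is never worse than (1) or the accelerated minibatch rate, and it does not involve $G_*$. As $K\to\infty$, those two bounds stop at $LB^2/R^2$, whereas $\mathcal E$ tends to $\min\{GB/R,\tau B^2/R^2\}$.
* **The exact threshold.** With enough local steps, accelerated Minibatch-SGD can be beaten precisely when $G\ll LB/R$ or $\tau\ll L$. The earlier first-order bounds in Table 1 need $G\ll LB/R^{3/2}$.
* **The cost of linear speedup.** For $L=B=\sigma=1$ and large $M$, linear speedup requires $\Omega((MK)^{1/3})$ rounds, even with identical machines.

When $G=\infty$ and $\tau=L$, our upper bound reduces to the known accelerated minibatch bound. The lower bound shows that no algorithm does better there.

**Table 1.** Rates for $L=B=1$ and $\sigma\le\sqrt{MKR}$. Some earlier results assume their dissimilarity bound for every machine rather than on average.

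| Method | Dissimilarity | Rate |
|---|---|---|
| Accelerated Minibatch-SGD (Dekel et al., 2012; Lan, 2012) | any | $\frac1{R^2}+\frac{\sigma}{\sqrt{MKR}}$ |
| SLowcal-SGD (Dahan and Levy, 2024) | $G_*$ | Eq. (1) |
| Local-SGD (Woodworth et al., 2020) | $G$ | $\frac1{KR}+\frac{\sigma}{\sqrt{MKR}}+\big(\frac{G+\sigma/\sqrt K}{R}\big)^{2/3}$ |
| Local-SGD (Patel et al., 2026) | $G$ | $\frac1{KR}+\frac{\sigma}{\sqrt{KR}}+\frac{G}{\sqrt R}$ |
| Local-SGD (Patel et al., 2026) | $G_*,\tau$ | the two rows above, with $G_*+\tau$ in place of $G$ |
| **Algorithm 1, Option I** | $G$ | $\frac1{K^2R^2}+\frac{\sigma}{\sqrt{KR}}+\frac GR$ |
| **Algorithm 1, Option II** | $\tau$ | $\frac1{K^2R^2}+\frac{\sigma}{\sqrt{KR}}+\frac{\tau}{R^2}$ |
| Lower bound (Woodworth et al., 2021) | homogeneous | $\frac1{K^2R^2}+\frac{\sigma}{\sqrt{MKR}}+\min\{\frac1{R^2\log^2M},\frac{\sigma}{\sqrt{KR}}\}$ |
| **Lower bound (this paper)** | $G,\tau$, with $G_*=0$ | Eq. (2) |

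**Related Work.** Woodworth et al. (2021) determined the homogeneous minimax rate up to a factor of $\log^2M$, and conjectured that this factor can be removed from their lower bound. It also appears in the recent bounds of Novoselov et al. (2026) under interpolation. Patel et al. (2024) proved that accelerated Minibatch-SGD is optimal among zero-respecting algorithms when only $G_*$ is bounded. Under first-order dissimilarity, the best earlier guarantees we know of are those in Table 1.

Our algorithm builds on known techniques. It combines slow queries (Cutkosky, 2019; Kavis et al., 2019), in the accelerated form of Lan (2012), with the accelerated gradient sliding of Lan and Ouyang (2022).

Option I applies these to a consensus penalty, as used by Dvinskikh and Gasnikov (2019) and Hanzely et al. (2020). Sliding methods with $O(1/\varepsilon)$ communication rounds are known (Lan et al., 2017, 2021). What we add is a guarantee for the averaged model whose communication term is $GB/R$, together with its optimality.

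Option II uses the corrections of DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020). Its communication term $\tau B^2/R^2$ was obtained by Kovalev et al. (2022) and Jiang et al. (2024). We obtain it together with the optimal dependence on the noise and on $K$.

Our lower bounds use the max-type function of Nemirovski and Yudin (1983), local smoothing (Guzmán and Nemirovski, 2015), and random embeddings (Woodworth and Srebro, 2016). The heterogeneous instance adapts the split chain of Arjevani and Shamir (2015), with a shared minimizer as in Patel et al. (2024). Oracles that rarely reveal a coordinate appear in Arjevani et al. (2023) and Woodworth et al. (2021). Tyurin (2025) uses a non-convex chain in which progress requires several coordinates. The new construction here is a *convex* instance on which, with high probability, no machine advances more than one stage per round.

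## 2 Setting: Parallel Stochastic Optimization

The objective is

$$
f(x)=\frac1M\sum_{i=1}^Mf_i(x),\qquad f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x;z),\qquad x\in\mathbb R^d .
$$

It has a minimizer $w^*$ with $\|x_0-w^*\|\le B$. We write $f^*=f(w^*)$. The excess loss of an output $\hat x$ is $\mathbb Ef(\hat x)-f^*$.

**Parallelization Scheme.** In each of $R$ rounds, each machine makes $K$ sequential queries. A query $x$ by machine $i$ returns $\nabla f_i(x;z)$ for a fresh $z\sim\mathcal D_i$. The query may be any measurable function of a shared random seed, all replies from earlier rounds, and that machine's earlier replies in the current round. The output may depend on the seed and all replies. The problem parameters are known.

**Assumptions.** Each $f_i$ is convex and $L$-smooth. The gradient estimates are unbiased, with $\mathbb E\|\nabla f_i(x;z)-\nabla f_i(x)\|^2\le\sigma^2$. For all $x,y$,

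$$
\frac1M\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2,\tag{3}
$$

$$
\frac1M\sum_i\|\nabla (f_i-f)(x)-\nabla (f_i-f)(y)\|^2\le\tau^2\|x-y\|^2.\tag{4}
$$

Condition (4) always holds with $\tau=L$. We need no bound on $G_*^2:=\frac2M\sum_i\|\nabla f_i(w^*)\|^2$. Appendix B compares these assumptions with those of Dahan and Levy.

**Notation.** We set $A_t=t(t+1)/2$. A bar denotes an average over machines.

## 3 Our Approach

### 3.1 Accelerated Slow Queries

On one machine, the method of Lan (2012) keeps an iterate $w_t$ and its weighted average $x_t$. It queries a stochastic gradient $g_t$ at a prediction $y_t$ of the next average:

$$
y_t=\frac{A_{t-1}x_{t-1}+tw_{t-1}}{A_t},\qquad w_t=w_{t-1}-\eta tg_t,\qquad x_t=\frac{A_{t-1}x_{t-1}+tw_t}{A_t}.
$$

We also make such a prediction over an entire *epoch* of $K$ steps. Each machine forecasts where its average will be at the end of the epoch. The server uses these forecasts to compute a correction, which stays fixed during the epoch. A pull towards an anchor keeps the forecast accurate.

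### 3.2 Anchored Slow Queries

**Algorithm 1.** The inputs are $\eta>0$, $\lambda\ge0$ and a number of epochs $S$. Set $\gamma=2\lambda K$ and $w_0^i=x_0^i=c_1^i=x_0$. For $s=1,\dots,S$, put $t_0=(s-1)K$ and $t_1=sK$, and do the following on every machine $i$.

1. **Forecast.** Set $v_s^i=\big(A_{t_0}x_{t_0}^i+(A_{t_1}-A_{t_0})c_s^i\big)/A_{t_1}$.
2. **Correction.**
   * Option I: set $p_s^i=\lambda(v_s^i-\bar v_s)$.
   * Option II: let $b_s^i$ be the mean of $K$ fresh gradients at $v_s^i$, and set $p_s^i=\bar b_s-b_s^i$.
3. **Local computations.** For $t=t_0+1,\dots,t_1$, set
$$
y_t^i=\frac{A_{t-1}x_{t-1}^i+tw_{t-1}^i}{A_t},\qquad g_t^i=\nabla f_i(y_t^i;z_t^i),
$$
$$
w_t^i=\frac{w_{t-1}^i+\eta\gamma c_s^i-\eta t(g_t^i+p_s^i)}{1+\eta\gamma},\qquad x_t^i=\frac{A_{t-1}x_{t-1}^i+tw_t^i}{A_t}.
$$
4. **New anchor.** Set $c_{s+1}^i=\frac1K\sum_{t=t_0+1}^{t_1}w_t^i$. In Option II only, replace $w_{t_1}^i,x_{t_1}^i,c_{s+1}^i$ by their averages over machines.

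The output is $\bar x_{SK}$.

Option I has $p_1^i=0$ and communicates once after each epoch, so it uses $S$ rounds. Option II uses $2S$ rounds.

#### 3.2.1 Guarantees & Intuition

**Theorem 1.** *Under the assumptions of Section 2, let $\eta=\min\{1/(4L),\,B/(\sigma(SK)^{3/2})\}$.*

*(i) Option I with $G<\infty$, $S=R$ and $\lambda=GR/(2B)$ has excess loss at most*
$$
\frac{4LB^2}{K^2R^2}+\frac{2\sigma B}{\sqrt{KR}}+\frac{2GB}{R}.
$$

*(ii) For $R\ge2$, Option II with $S=\lfloor R/2\rfloor$ and $\lambda=\tau+\sigma S^{3/2}/(2B\sqrt K)$ has excess loss at most*
$$
\frac{4LB^2}{K^2S^2}+\frac{4\sigma B}{\sqrt{KS}}+\frac{2\tau B^2}{S^2}.
$$

*(iii) For $R\ge2$, one of the following methods, chosen from the problem parameters, has excess loss at most $36\,\mathcal E$: Option I, Option II, accelerated Minibatch-SGD, or returning $x_0$.*

**Theorem 2.** *There are an absolute constant $c_0>0$ and a polynomial $d_0(M,K,R)$ with the following property. Let $M\ge2$, $K,R\ge1$, $L,B>0$, $\sigma\ge0$, $G\in[0,\infty]$, $\tau\in[0,L]$ and $d\ge d_0$. Every algorithm has excess loss at least $c_0\mathcal E$ on some instance that satisfies the assumptions of Section 2 and has $G_*=0$. If $G=0$, all machines can be given the same loss and the same distribution.*

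The case $G=0$ proves the conjecture of Woodworth et al. (2021).

**Intuition for the upper bound.** Option I lets the machines disagree, at a quadratic price $\lambda$. Only this penalty requires communication, so the communication term is $\lambda B^2/R^2$ rather than $LB^2/R^2$. Averaging the models at the end costs $G^2/(2\lambda)$. Balancing the two gives $GB/R$.

**Intuition for the lower bound.** Suppose each query reveals the next coordinate of a chain with probability about $1/K$. The luckiest of $M$ machines then advances many stages in one round, which is the source of the $\log M$ loss.

We replace each coordinate by a block of $\Theta(\log(MR))$ coordinates, and let the objective depend on the sum of the largest half of each block. Passing a block then requires finding more than half of its coordinates. In one round a machine finds at most a quarter of them on average, and even the luckiest machine is unlikely to find half.

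### 3.3 Proof Sketch

Both options satisfy one inequality per epoch (Lemma 1), which has a spare term proportional to the squared forecast error. In Option I, this term pays for linearizing the penalty. In Option II, it pays for averaging the models. Telescoping gives Theorem 1.

For Theorem 2, we split $\mathcal E$ into four terms and give an instance for each. Three of the instances are embedded through a Gaussian matrix. Lemma 2 shows that queries stay nearly orthogonal to the rows that have not been revealed. Complete proofs are in Appendices C–F.

## 4 Conclusion

We have determined the minimax rate of heterogeneous smooth stochastic convex optimization with intermittent communication, and with it the regimes where local steps help. Three questions remain. **(a)** Can one method attain (2) without knowing the parameters or switching between algorithms? **(b)** Our noisy hard instance has a convex objective but non-convex sample losses, as the model permits. Does the rate improve when every sample loss is convex and $L$-smooth? **(c)** What is the exact rate under strong convexity?

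## A Explanations Regarding Table 1 and the Linear Speedup

**Comparison with earlier bounds.** We always have $\mathcal E\le2LB^2/R^2+\sigma B/\sqrt{MKR}$, and both of these terms appear in (1). The improvement can be polynomial. For $L=B=\sigma=\tau=1$, $G=R^{-3/2}$ and $K=R^4$, Option I has excess loss $O(R^{-5/2})$. Every earlier upper bound in Table 1 is $\Omega(R^{-2})$ there.

**When the accelerated baseline can be beaten.** Assume $\sigma B/\sqrt{MKR}\le LB^2$, since otherwise returning $x_0$ is optimal. Then $\mathcal E\ge\sigma B/\sqrt{MKR}$. Hence $\mathcal E$ is of smaller order than the accelerated minibatch rate exactly when $\mathcal E=o(LB^2/R^2)$. By (2), this means

$$
K\to\infty,\qquad \sigma=o\big(LB\sqrt K/R^{3/2}\big),\qquad\min\{GR/B,\tau\}=o(L).
$$

**Linear speedup.** Let $L=B=\sigma=1$, and suppose an algorithm guarantees $C/\sqrt{MKR}$ on homogeneous problems. Theorem 2 gives

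$$
c_0\min\{R^{-2},(KR)^{-1/2}\}\le C/\sqrt{MKR}.
$$

For $M>(C/c_0)^2$, this forces $R\ge(c_0/C)^{2/3}(MK)^{1/3}$.

## B On the Assumptions

A variance is at most the corresponding second moment. Applied to the vectors $\nabla f_i(x)-\nabla f_i(y)$, this shows that $\ell$-smooth functions satisfy (4) with $\tau=\ell$.

Dahan and Levy state convexity only for $f$. Their analysis also uses convexity of each $f_i$, through their inequality

$$
\frac1M\sum_i\|\nabla f_i(x)\|^2\le G_*^2+4L(f(x)-f^*),
$$

which fails for $f_{1,2}(x)=\pm x^2/2$. We therefore assume it explicitly. The minibatch branch of Theorem 1(iii), which already implies the bound (1), needs only convexity of $f$.

## C Proof of Theorem 1

Bold letters denote $M$-tuples, with inner product $\langle\mathbf x,\mathbf y\rangle=\frac1M\sum_ix^i\cdot y^i$. Let $\bar{\mathbf x}=(\bar x,\dots,\bar x)$ and $\mathbf w^*=(w^*,\dots,w^*)$. The map $Q\mathbf x=\mathbf x-\bar{\mathbf x}$ is an orthogonal projection.

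The function $F(\mathbf x)=\frac1M\sum_if_i(x^i)$ is convex and $L$-smooth, with gradient $(\nabla f_i(x^i))_i$. Conditions (3) and (4) become

$$
\|Q\nabla F(\bar{\mathbf x})\|\le G,\qquad\|Q(\nabla F(\bar{\mathbf x})-\nabla F(\bar{\mathbf y}))\|\le\tau\|\bar{\mathbf x}-\bar{\mathbf y}\|.
$$

Define

$$
F_s(\mathbf x)=F(\mathbf x)+\langle\mathbf p_s,\mathbf x\rangle-f^*,\qquad D_s=\frac{\|\mathbf w_{sK}-\mathbf w^*\|^2}{2\eta}+\lambda K^2\|\mathbf c_{s+1}-\mathbf w^*\|^2 .
$$

Both options have $\bar p_s=0$. Thus $F_s(\bar{\mathbf x})=f(\bar x)-f^*$, and in particular $F_s(\mathbf w^*)=0$. All iterates have finite second moments, by induction on $t$.

**Lemma 1.** *Let $\eta\le1/(4L)$. In epoch $s$, with the left side evaluated before any averaging over machines in Step 4,*

$$
\mathbb E\Big[A_{t_1}\Big(F_s(\mathbf x_{t_1})+\frac\lambda2\|\mathbf x_{t_1}-\mathbf v_s\|^2\Big)+D_s\Big]\le\mathbb E\big[A_{t_0}F_s(\mathbf x_{t_0})+D_{s-1}\big]+\eta\sigma^2\sum_{t=t_0+1}^{t_1}t^2 .
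$$

The lemma is proved in Appendix D. Put $T=SK$. Since $A_T\ge T^2/2$ and $\sum_{t\le T}t^2\le TA_T$, our choice of $\eta$ gives

$$
\Gamma:=\frac{D_0+\eta\sigma^2\sum_{t\le T}t^2}{A_T}\le\frac{B^2}{\eta T^2}+\eta\sigma^2T+\frac{2\lambda B^2}{S^2}\le\frac{4LB^2}{T^2}+\frac{2\sigma B}{\sqrt T}+\frac{2\lambda B^2}{S^2}.\tag{5}
$$

**Part (i).** Let $h(\mathbf x)=\frac\lambda2\|Q\mathbf x\|^2$ and $\Psi=F+h-f^*$. Since $\mathbf p_s=\lambda Q\mathbf v_s$, expanding the square gives

$$
\Psi(\mathbf x)+h(\mathbf v_s)=F_s(\mathbf x)+h(\mathbf x-\mathbf v_s).
$$

Consequently,

$$
F_s(\mathbf x)\le\Psi(\mathbf x)+h(\mathbf v_s)\le F_s(\mathbf x)+\frac\lambda2\|\mathbf x-\mathbf v_s\|^2 .
$$

Use these inequalities in Lemma 1, and drop the term $(A_{t_1}-A_{t_0})h(\mathbf v_s)\ge0$ from the left. This yields

$$
\mathbb E[A_{t_1}\Psi(\mathbf x_{t_1})+D_s]\le\mathbb E[A_{t_0}\Psi(\mathbf x_{t_0})+D_{s-1}]+\eta\sigma^2\sum_{t=t_0+1}^{t_1}t^2.
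$$

Summing over $s$ and using $A_0=0$ gives $\mathbb E\Psi(\mathbf x_T)\le\Gamma$.

For any $\mathbf x$, convexity and (3) imply

$$
f(\bar x)=F(\bar{\mathbf x})\le F(\mathbf x)-\langle Q\nabla F(\bar{\mathbf x}),Q\mathbf x\rangle\le F(\mathbf x)+G\|Q\mathbf x\|\le F(\mathbf x)+h(\mathbf x)+\frac{GB}{R}.
$$

The last step is Young's inequality with $\lambda=GR/(2B)$, and it is trivial when $G=0$. The excess loss is therefore at most $\Gamma+GB/R$. Together with (5), this proves (i).

**Part (ii).** In Option II, all machines start each epoch in the same state, so $Q\mathbf x_{t_0}=Q\mathbf v_s=0$. Also $\mathbf p_s=-Q\mathbf b_s$. The error $\mathbf e_s=\mathbf b_s-\nabla F(\mathbf v_s)$ satisfies $\mathbb E\|\mathbf e_s\|^2\le\sigma^2/K$.

Write $\lambda_0=\lambda-\tau$, and let $\mathbf x=\mathbf x_{t_1}$ before averaging. By convexity of $F_s$ and (4),

$$
\begin{aligned}
f(\bar x)-f^*=F_s(\bar{\mathbf x})&\le F_s(\mathbf x)-\langle Q(\nabla F(\bar{\mathbf x})-\mathbf b_s),Q\mathbf x\rangle\\
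&\le F_s(\mathbf x)+\big(\tau\|\bar{\mathbf x}-\mathbf v_s\|+\|\mathbf e_s\|\big)\|Q\mathbf x\|\\
&\le F_s(\mathbf x)+\frac\lambda2\|\mathbf x-\mathbf v_s\|^2+\frac{\|\mathbf e_s\|^2}{2\lambda_0}.
\end{aligned}
$$

The last line uses Young's inequality and $\|\bar{\mathbf x}-\mathbf v_s\|^2+\|Q\mathbf x\|^2=\|\mathbf x-\mathbf v_s\|^2$. If $\sigma=0$, then $\mathbf e_s=0$, and the terms with $\lambda_0$ in the denominator are omitted.

Averaging over machines does not increase $D_s$, and $F_s(\mathbf x_{t_0})=f(\bar x_{t_0})-f^*$. Hence Lemma 1 telescopes again. Using $A_{t_1}\le A_T$, we get

$$
\mathbb Ef(\bar x_T)-f^*\le\Gamma+\frac{S\sigma^2}{2K\lambda_0}.
$$

For our choice of $\lambda_0$, both $S\sigma^2/(2K\lambda_0)$ and $2\lambda_0B^2/S^2$ equal $\sigma B/\sqrt{KS}$. Together with (5), this proves (ii).

**Part (iii).** Returning $x_0$ has excess loss at most $LB^2/2$. This suffices when $\sigma B/\sqrt{MKR}\ge LB^2$.

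Otherwise, note that averaging all $MK$ gradients of a round at one point gives an oracle for $f$ with variance at most $\sigma^2/(MK)$. Apply (i) to one virtual machine with this oracle, one step per epoch, and $G=0$. This is accelerated Minibatch-SGD, and we recover its known bound $4LB^2/R^2+2\sigma B/\sqrt{MKR}$.

Choose this method, Option I or Option II, according to which expression attains the last minimum in (2). Since $\lfloor R/2\rfloor\ge R/3$, the excess loss is at most $36\,\mathcal E$. ∎

## D Proof of Lemma 1

We have $\mathbf x_t-\mathbf y_t=t(\mathbf w_t-\mathbf w_{t-1})/A_t$ and $t^2\le2A_t$. Smoothness at $\mathbf y_t$, followed by convexity and $F_s(\mathbf w^*)=0$, gives

$$
\begin{aligned}
A_tF_s(\mathbf x_t)&\le A_t\big[F_s(\mathbf y_t)+\langle\nabla F_s(\mathbf y_t),\mathbf x_t-\mathbf y_t\rangle\big]+L\|\mathbf w_t-\mathbf w_{t-1}\|^2\\
&\le A_{t-1}F_s(\mathbf x_{t-1})+t\langle\nabla F_s(\mathbf y_t),\mathbf w_t-\mathbf w^*\rangle+L\|\mathbf w_t-\mathbf w_{t-1}\|^2.
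\end{aligned}\tag{6}
$$

Write $\nabla F_s(\mathbf y_t)=\mathbf g_t+\mathbf p_s-\boldsymbol\xi_t$. Given the past, $\boldsymbol\xi_t$ has mean zero and second moment at most $\sigma^2$.

**The update term.** The update rule says that

$$
t(\mathbf g_t+\mathbf p_s)=\frac1\eta(\mathbf w_{t-1}-\mathbf w_t)+\gamma(\mathbf c_s-\mathbf w_t).
$$

Therefore

$$
\begin{aligned}
t\langle\mathbf g_t+\mathbf p_s,\mathbf w_t-\mathbf w^*\rangle={}&\frac1{2\eta}\big(\|\mathbf w_{t-1}-\mathbf w^*\|^2-\|\mathbf w_t-\mathbf w^*\|^2-\|\mathbf w_t-\mathbf w_{t-1}\|^2\big)\\
&+\lambda K\big(\|\mathbf c_s-\mathbf w^*\|^2-\|\mathbf w_t-\mathbf w^*\|^2-\|\mathbf w_t-\mathbf c_s\|^2\big).
\end{aligned}
$$

**The noise term.** By Young's inequality,

$$
-t\langle\boldsymbol\xi_t,\mathbf w_t-\mathbf w^*\rangle\le-t\langle\boldsymbol\xi_t,\mathbf w_{t-1}-\mathbf w^*\rangle+\eta t^2\|\boldsymbol\xi_t\|^2+\frac{\|\mathbf w_t-\mathbf w_{t-1}\|^2}{4\eta}.
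$$

The first term on the right has mean zero.

**Combining.** Substitute both relations into (6). The coefficient of $\|\mathbf w_t-\mathbf w_{t-1}\|^2$ is $L-1/(4\eta)\le0$. Sum over the epoch and use Jensen's inequality in the form $\sum_t\|\mathbf w_t-\mathbf w^*\|^2\ge K\|\mathbf c_{s+1}-\mathbf w^*\|^2$. We obtain

$$
\mathbb E\Big[A_{t_1}F_s(\mathbf x_{t_1})+\lambda K\sum_t\|\mathbf w_t-\mathbf c_s\|^2+D_s\Big]\le\mathbb E[A_{t_0}F_s(\mathbf x_{t_0})+D_{s-1}]+\eta\sigma^2\sum_tt^2 .
$$

Finally, $A_{t_1}(\mathbf x_{t_1}-\mathbf v_s)=\sum_tt(\mathbf w_t-\mathbf c_s)$. By Cauchy–Schwarz,

$$
A_{t_1}\|\mathbf x_{t_1}-\mathbf v_s\|^2\le\frac{Kt_1^2}{A_{t_1}}\sum_t\|\mathbf w_t-\mathbf c_s\|^2\le2K\sum_t\|\mathbf w_t-\mathbf c_s\|^2 .
$$

The lemma follows. ∎

## E Proof of Theorem 2

By translating and rescaling, assume $x_0=0$ and $B=1$. This replaces $(L,\tau,\sigma,G)$ by $(LB^2,\tau B^2,\sigma B,GB)$. Then $\mathcal E\le E_1+E_2+E_3+E_4$, where

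$$
E_1=\min\Big\{\frac L{R^2},\frac\sigma{\sqrt{KR}}\Big\},\quad E_2=\min\Big\{\frac GR,\frac\tau{R^2}\Big\},\quad E_3=\frac L{K^2R^2},\quad E_4=\min\Big\{L,\frac\sigma{\sqrt{MKR}}\Big\}.
$$

It suffices to prove a lower bound $\Omega(E_j)$ for each nonzero $E_j$ and use the instance for the largest. All the instances have $G_*=0$, and only the one for $E_2$ is heterogeneous. The terms $E_3$ and $E_4$ are classical, and we include them for completeness.

### E.1 Common Tools

**Smoothing.** Let $\phi$ be convex and $\Lambda$-Lipschitz. Its Moreau envelope is

$$
\phi^\mu(P)=\min_{P'}\Big\{\phi(P')+\frac{\|P-P'\|^2}{2\mu}\Big\}.
$$

We use the standard facts that $\phi^\mu$ is convex and $1/\mu$-smooth, and that

$$
\max\Big\{\inf\phi,\ \phi-\frac{\mu\Lambda^2}2\Big\}\le\phi^\mu\le\phi,\qquad\nabla\phi^\mu(P)\in\partial\phi(P')\ \text{ for }P'=P-\mu\nabla\phi^\mu(P).\tag{7}
$$

We call $P'$ the proximal point of $P$. If $\phi$ does not depend on some coordinate near $P'$, then that coordinate of $\nabla\phi^\mu(P)$ is zero.

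**Parameters.** Given an integer $N\ge2$, set

$$
a=\frac1{2\sqrt N},\qquad\delta=\frac a{8N},\qquad\mu=\frac\delta8=\frac1{128N^{3/2}},\qquad\nu(x)=\max\{1,\|x\|\}.
$$

The convex function $\nu$ lets us handle queries of arbitrary norm. Since $\nu\ge1$ is 1-Lipschitz and $\mu<1/8$,

$$
\|x'-x\|\le\mu\quad\Longrightarrow\quad\delta\nu(x')>7\mu\nu(x).\tag{8}
$$

**Embedding.** Let $U\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/d)$ entries. Call $U$ *good* if $\|UU^\top-I\|\le3/4$. We have $\mathbb E\|UU^\top-I\|_F^2=m(m+1)/d$. By Markov's inequality, $U$ is good with probability at least $7/8$ when $d\ge32m^2$. A good $U$ has two properties:

* The map $x\mapsto(Ux,x)$ has squared operator norm at most 3.
* Every $y$ with $\|y\|\le1/2$ equals $Ux$ for some $x$ with $\|x\|\le1$.

**Hidden rows.** There are $n=MKR+1$ *positions*: the queries and the output. Write $q\prec q'$ if the reply at $q$ is available when the point $x_{q'}$ is chosen. This is a strict partial order.

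Given sets $H_q\subseteq\{1,\dots,m\}$ and $\epsilon\in(0,1]$, call a pair $(y,x)$ *$q$-blind* if $|y_l|\le\epsilon\|x\|$ for all $l\in H_q$.

**Lemma 2.** *Fix the algorithm's seed. Suppose the reply at each query $q$ is*
$$
U^\top u_q(Ux_q,x_q)+v_q(Ux_q,x_q),
$$
*where the measurable maps $u_q,v_q$ and the sets $H_q$ do not depend on $U$. Suppose that $u_q(y,x)$ vanishes on $H_{q'}$ whenever $q\prec q'$ and $(y,x)$ is $q$-blind. If $d\ge8mn^2/\epsilon^2$, then with probability at least $7/8$, the pair $(Ux_q,x_q)$ is $q$-blind at every position $q$.*

The lemma is proved in Appendix F. In each application, $m$ and $1/\epsilon$ are bounded by polynomials in $M,K,R$, which determines $d_0$.

In each application we will show that, with probability at least $1/2$, the matrix $U$ is good and $f(\hat x)-f^*\ge\Delta$. By averaging over $U$, some fixed good $U$ then gives excess loss at least $\Delta/2$.

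### E.2 The Term $E_1$

**The instance.** Let $N=R+1$, $b=\lceil4\ln(4MR)\rceil$, $m=2bN$ and $\epsilon=\mu/\sqrt b$. Split $y\in\mathbb R^m$ into blocks $y^{(1)},\dots,y^{(N)}$ of length $2b$.

Let $\operatorname{top}(y^{(j)})$ be $b^{-1/2}$ times the sum of the $b$ largest entries of $y^{(j)}$. It is a maximum of linear forms of unit norm, so it is convex and 1-Lipschitz. Its key property is the following.

> **(P)** If at least $b$ entries of $y^{(j)}$ have absolute value at most $\epsilon\|x\|$, then $\operatorname{top}(y^{(j)})\ge-\mu\nu(x)$. If all the entries do, then also $\operatorname{top}(y^{(j)})\le\mu\nu(x)$.

Define

$$
\pi_j(y,x)=\operatorname{top}(y^{(j)})+(N+1-j)\delta\nu(x),\qquad\phi=\max\{-a/2,\pi_1,\dots,\pi_N\}.
$$

The function $\phi$ is convex. Each of its subgradients $(u,v)$ has $\|u\|\le1$ and $\|v\|\le N\delta\le1$.

We now construct sample losses whose gradients reveal few rows of $U$. Let $p=1/(4K)$. Let $\rho$ be the continuous 1-periodic function that forms a triangle of height $2/p$ over $[0,p]$ and vanishes on $[p,1]$. Then $\int_0^1\rho=1$. Hence $\psi(t)=\int_0^t(\rho-1)$ is 1-periodic and continuously differentiable, with $|\psi|\le1$. We apply $\rho$ and $\psi$ to vectors entrywise.

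Set $\omega=p\mu/\sqrt m$ and $\kappa=\min\{\mu L/3,\ \sigma/\sqrt{75K}\}$. Every machine draws $z$ uniformly from $[0,1)^m$ and uses the loss

$$
f(x;z)=\kappa\,\phi^\mu\big(Ux+\omega\psi(\theta),\,x\big),\qquad\theta=Ux/\omega+z\pmod1 .
$$

Note that $\|\omega\psi(\theta)\|\le p\mu$. Since $1+\psi'=\rho$, the chain rule gives

$$
\nabla f(x;z)=\kappa\big(U^\top(\rho(\theta)\odot u)+v\big),\qquad(u,v)=\nabla\phi^\mu(Ux+\omega\psi(\theta),x),\tag{9}
$$

where $\odot$ is the entrywise product.

**Checking the assumptions.** Let $U$ be good. For every $x$, the phase $\theta$ is uniform on $[0,1)^m$. Thus

$$
f(x)=\kappa\int_{[0,1)^m}\phi^\mu(Ux+\omega\psi(\theta),x)\,d\theta .
$$

This function is convex, with smoothness at most $3\kappa/\mu\le L$. The gradients (9) are bounded, so we may differentiate under the expectation, and they are unbiased.

To bound the variance, let $u_0=\nabla_y\phi^\mu(Ux,x)$. Smoothness gives $\|u-u_0\|\le p$, so $\|\rho(\theta)\odot(u-u_0)\|\le2$. Also $\mathbb E\|\rho(\theta)\odot u_0\|^2\le\int_0^1\rho^2\le2/p=8K$. Therefore

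$$
\mathbb E\|\nabla f(x;z)\|^2\le3\kappa^2(16K+8+1)\le75K\kappa^2\le\sigma^2 .
$$

Choose $w^*$ with $\|w^*\|\le1$ and $Uw^*=-\mathbf 1/(2\sqrt m)$. For all $j$ and $\theta$,

$$
\pi_j(Uw^*+\omega\psi(\theta),w^*)\le-a/\sqrt2+\mu+N\delta<-a/2.
$$

By (7), $w^*$ is a global minimizer, and $f^*=-\kappa a/2$.

**Which rows stay hidden.** Given $U$, the seed and the past, the phase $\theta_q$ of the next query is uniform. So the phases are i.i.d. and independent of $U$ and the seed. We condition on the phases and the seed. The replies (9) then have the form required by Lemma 2, with

$$
u_q(y,x)=\kappa\,\rho(\theta_q)\odot\nabla_y\phi^\mu(y+\omega\psi(\theta_q),x).
$$

Let $I_{i,r}$ be the set of indices $l$ in block $r$ such that $\rho(\theta_{q,l})=0$ at all $K$ queries $q$ of machine $i$ in round $r$. Over the draw of the phases, each index of the block belongs to $I_{i,r}$ independently, with probability at least $1-Kp=3/4$. Hoeffding's inequality gives

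$$
\Pr(|I_{i,r}|<b)\le e^{-b/4}\le\frac1{4MR}.
$$

So with probability at least $3/4$, every $I_{i,r}$ has at least $b$ elements. Assume this from now on.

For a query $q$ of machine $i$ in round $r$, let $H_q$ consist of $I_{i,r}$ and all blocks after block $r$. For the output, let $H_q$ be block $N$. Then $q\prec q'$ implies $H_{q'}\subseteq H_q$. It therefore suffices to show that $u_q(y,x)$ vanishes on $H_q$ when $(y,x)$ is $q$-blind.

On $I_{i,r}$, this holds because $\rho(\theta_q)$ vanishes there. For the later blocks, let $(y',x')$ be the proximal point of $(y+\omega\psi(\theta_q),x)$. Then $\|y'-y\|\le2\mu$ and $\|x'-x\|\le\mu$. By (P),

$$
\operatorname{top}(y'^{(r)})\ge-3\mu\nu(x),\qquad\operatorname{top}(y'^{(j)})\le3\mu\nu(x)\quad\text{for }j>r.
$$

Together with (8), this gives

$$
\pi_r(y',x')-\pi_j(y',x')\ge\delta\nu(x')-6\mu\nu(x)>0\qquad\text{for }j>r.
$$

Hence near $(y',x')$, the function $\phi$ does not depend on the blocks after $r$. This verifies the hypothesis of Lemma 2.

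**The final error.** With probability at least $1-\frac14-\frac18-\frac18=\frac12$, the matrix $U$ is good and the output $\hat x$ is blind. In that case (P) gives, for every $\theta$,

$$
\pi_N(U\hat x+\omega\psi(\theta),\hat x)\ge(\delta-2\mu)\nu(\hat x)\ge6\mu .
$$

By (7) with $\Lambda^2=2$, we get $f(\hat x)\ge0$. Thus

$$
f(\hat x)-f^*\ge\frac{\kappa a}2=\min\Big\{\frac{L}{1536N^2},\ \frac{\sigma}{4\sqrt{75KN}}\Big\}=\Omega(E_1).
$$

### E.3 The Terms $E_2$ and $E_3$

These instances have exact gradients. Let $m=N$ and $\epsilon=\mu$. With the convention $y_0=a$, define the *links*

$$
\phi_j(y,x)=\max\{y_{j-1}-y_j,\ \delta\nu(x)\}-\delta\ \ge0,\qquad j=1,\dots,N.
$$

Let $\phi_{\rm o}$ and $\phi_{\rm e}$ be the sums of the odd and the even links. Links of the same parity involve disjoint coordinates of $y$. So every subgradient $(u,v)$ of either sum has $\|u\|_\infty\le1$ and $\|v\|\le N\delta\le1$, and we may take $\Lambda^2=2N$. We need three facts.

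**(a) A shared minimizer.** For good $U$, choose $w^*$ with $\|w^*\|\le1$ and $Uw^*=a\mathbf 1$. Both nonnegative functions $\phi_{\rm o}^\mu$ and $\phi_{\rm e}^\mu$ vanish at $(Uw^*,w^*)$.

**(b) Inactive links.** Suppose $j\ge2$ and $|y_{j-1}|,|y_j|\le\epsilon\|x\|$. At the proximal point $(y',x')$ of either sum, (8) gives

$$
y'_{j-1}-y'_j\le4\mu\nu(x)<\delta\nu(x').
$$

So link $j$ does not depend on $y$ near that point.

**(c) The final error.** Suppose $|y_N|\le\epsilon\|x\|$. Bounding each maximum below by the mean of its arguments gives

$$
\sum_j\phi_j(y,x)\ge\frac{a-y_N+N\delta\nu(x)}2-N\delta\ge\frac{3a}8 .
$$

By (7), $(\phi_{\rm o}^\mu+\phi_{\rm e}^\mu)(y,x)\ge3a/8-2N\mu\ge a/4$.

**The term $E_2$.** Take $N=R+1$ and $\kappa=\min\{\mu\tau/3,\ G/\sqrt{6N}\}$. Give $\lceil M/2\rceil$ machines the objective $\kappa\phi_{\rm o}^\mu(Ux,x)$, and give the others $\kappa\phi_{\rm e}^\mu(Ux,x)$.

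For good $U$, these objectives are convex and $\tau$-smooth. Hence they are $L$-smooth, and (4) holds by Appendix B. Their squared gradient norms are at most $6N\kappa^2\le G^2$, which gives (3). By (a), $G_*=0$ and $f^*=0$.

Consider a query $q$ in round $r$. Let $j_0\in\{r,r+1\}$ be the index whose link the querying machine does *not* hold, and set $H_q=\{j_0,\dots,N\}$. For the output, set $H_q=\{N\}$. Again $q\prec q'$ implies $H_{q'}\subseteq H_q$.

At a $q$-blind pair, the machine's links with $j>j_0$ are inactive by (b). Its links with $j<j_0$ involve only coordinates below $j_0$. So its gradient in $y$ vanishes on $H_q$, and Lemma 2 applies.

Each parity is held by at least a third of the machines. By (c), with probability at least $3/4$, the matrix $U$ is good and

$$
f(\hat x)-f^*\ge\kappa a/12=\Omega(E_2).
$$

**The term $E_3$.** Take $N=KR+1$ and $\kappa=\mu L/3$. Give every machine the objective $\frac\kappa2(\phi_{\rm o}^\mu+\phi_{\rm e}^\mu)(Ux,x)$.

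For a machine's $t$-th query overall, set $H_q=\{t,\dots,N\}$. For the output, set $H_q=\{N\}$. By (b), the gradient in $y$ at a $q$-blind pair vanishes on $\{t+1,\dots,N\}$. This set contains $H_{q'}$ for every $q'\succ q$. By Lemma 2 and (c), with probability at least $3/4$, the matrix $U$ is good and the error is at least $\kappa a/8=\Omega(E_3)$.

### E.4 The Term $E_4$

Let $\ell=\min\{L,\sigma/(2\sqrt{MKR})\}$. Consider the two homogeneous instances

$$
f(x;z)=\frac\ell2x_1^2-zx_1,\qquad z\sim\mathcal N(\pm\ell,\sigma^2).
$$

They are minimized at $(\pm1,0,\dots,0)$. The Kullback–Leibler divergence between the two laws of all $MKR$ samples is $2MKR\,\ell^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

So on one of the two instances, $\hat x_1$ fails to have the correct sign with probability at least $1/4$. Such an output has error at least $\ell/2$. The excess loss is therefore at least $\ell/8=\Omega(E_4)$. This completes the proof of Theorem 2. ∎

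## F Proof of Lemma 2

Consider a *censored* run of the algorithm. In it, the coordinates of $u_q$ in $\bigcup_{q'\succ q}H_{q'}$ are set to zero before each reply is formed.

Fix a position $q'$ and an index $l\in H_{q'}$. Condition on all rows of $U$ except the row $U_l$. List the predecessors of $q'$ in an order consistent with $\prec$, followed by $q'$ itself. Call the corresponding points of the censored run $x^{(1)},\dots,x^{(n')}$, where $n'\le n\le d$.

By transitivity, the list contains all predecessors of each of its members. By censoring, the replies at the predecessors of $q'$ involve $U_l$ only through its inner products with the listed points. Hence $x^{(k)}$ is a function of $U_l\cdot x^{(1)},\dots,U_l\cdot x^{(k-1)}$.

Apply Gram–Schmidt to obtain orthonormal vectors $e_1,\dots,e_{n'}$ with $x^{(k)}\in\operatorname{span}(e_1,\dots,e_k)$. When $x^{(k)}$ already lies in the current span, use the first standard basis vector outside that span instead. Put $\zeta_k=U_l\cdot e_k$. Then $e_k$ is a function of $\zeta_1,\dots,\zeta_{k-1}$.

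By induction on $k$, given $\zeta_1,\dots,\zeta_{k-1}$, the component of $U_l$ orthogonal to $e_1,\dots,e_{k-1}$ is a centered Gaussian with covariance $I/d$ on that orthogonal complement. Hence $\zeta_k\sim\mathcal N(0,1/d)$. Since $(U_l\cdot x_{q'})^2\le\|x_{q'}\|^2\sum_k\zeta_k^2$, Markov's inequality gives

$$
\Pr\big(|U_l\cdot x_{q'}|>\epsilon\|x_{q'}\|\big)\le\frac n{d\epsilon^2}.
$$

There are at most $mn$ pairs $(q',l)$. By a union bound, with probability at least $7/8$, every position of the censored run is blind. On this event, the hypothesis of the lemma shows that censoring changes no reply. By induction along $\prec$, the true run then coincides with the censored run. ∎
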